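# The Asymmetric Colonel Blotto Game with Equal Forces and Many Battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Asymmetric Colonel Blotto game, two players divide their forces among $n$ equally valued battlefields, and each allocation must be nondecreasing. Rubinstein-Salzedo and Zhu solved the game with equal forces for $n=3$ and asked what equilibria look like for larger $n$. We answer this question in the limit $n\to\infty$. With equal forces and a continuum of battlefields, the game has exactly one equilibrium, which is unique as a joint distribution and not only in its marginals. It is given by a free boundary problem for the heat equation. For every $n$ it yields a strategy that guarantees a payoff of $\frac12-\frac4n$, and every sequence of equilibria of the finite games with equal forces converges to it after rescaling.

## 1. Introduction

This section recalls where the game comes from and summarizes our results.

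In Borel's Colonel Blotto game [Bor53], two players simultaneously split their forces among $n$ battlefields. Each battlefield goes to the larger force, and each player wants as many battlefields as possible. When both players have one unit of force and $n\ge3$, the equilibrium strategies are those whose marginals are uniform on $[0,2/n]$ [GW50, Rob06]. Myerson [Mye93] studied a continuum version as a model of candidates who promise transfers to voters, and Jayanti [Jay21] treats general measure spaces of battlefields.

Rubinstein-Salzedo and Zhu [RZ17] added the rule that allocations be nondecreasing. For equal forces on three battlefields, they showed that the equilibrium marginals are uniform on three shifted intervals. They reported that uniform marginals are impossible on four battlefields, and asked what equilibria look like for $n\ge4$.

In the electoral reading, their rule says that transfers must respect a given ranking of the voters. The closest work in that direction is by Carbonell-Nicolau and Ok [CO07], who prove existence and qualitative properties of mixed equilibria when parties compete with income tax schedules. We know of no earlier determination of the equilibria of the ordered game for large $n$.

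We find their limit when the forces are equal. Measure force so that the average allocation is $1$. In the limiting equilibrium, a player draws a random cutoff rank. The battlefields above the cutoff receive strictly graded amounts between $1$ and $3$. All the others receive a common floor, which is uniformly distributed on $[0,1]$. These allocations form a two-parameter family, and both the family and its probability density are read off from one solution of the heat equation between two free boundaries. We do not have an elementary formula for that solution, and for an individual finite $n$ our strategy is only approximately optimal.

Section 2 sets up the model, and Section 3 defines the strategy and states the theorems. Section 4 proves that the strategy is optimal, and Section 5 that no other strategy is. Section 6 solves the free boundary problem. Section 7 returns to finitely many battlefields, and Section 8 lists open problems.

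## 2. The model

This section places the finite games and their limit in one space.

### 2.1. Allocations

In the game $ACB(1,1,n)$, each player chooses a point of
$$\mathfrak B_n=\Big\{\mathbf x:\ 0\le x^1\le\dots\le x^n,\ \sum_j x^j=1\Big\}.$$
We identify $\mathbf x$ with its *profile*, the function $q$ on $(0,1)$ that equals $nx^{n+1-i}$ on the $i$th block $[\frac{i-1}n,\frac in)$. Thus the argument $s$ of a profile is a rank counted from the top.

Let $\mathfrak B_\infty$ be the set of nonincreasing right-continuous functions $q:(0,1)\to[0,\infty)$ with $\int q=1$. It is the set of pure strategies of the *continuum game* $ACB(1,1,\infty)$.

Let $\overline{\mathfrak B}$ be the larger set in which only $\int q\le1$ is required. By Helly's theorem, $\overline{\mathfrak B}$ is a compact metrizable space under convergence in measure. By Scheffé's lemma, this topology agrees with the $L^1$ topology on $\mathfrak B_\infty$.

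### 2.2. Payoffs

In all of these games, the payoff of $q$ against $r$ is
$$u(q,r)=|\{q>r\}|+\tfrac12|\{q=r\}|,$$
where $|\cdot|$ is Lebesgue measure. We also use $u^-(q,r)=|\{q>r\}|$, which is lower semicontinuous by Fatou's lemma. Mixed strategies are Borel probability measures, and payoffs are extended to them by taking expectations.

### 2.3. Nash equilibrium

A mixed strategy $\nu$ is *$\varepsilon$-optimal* if $u(q,\nu)\le\frac12+\varepsilon$ for every pure strategy $q$ of the game in question. It is *optimal* if this holds with $\varepsilon=0$. A player can earn $\frac12$ by copying the opponent's mixed strategy. Hence a pair of strategies is a Nash equilibrium exactly when both are optimal.

The finite games have equilibria, by a standard limiting argument in the spirit of [DM86].

**Proposition 2.1.** *For every $n\ge2$, the game $ACB(1,1,n)$ has an optimal strategy.*

*Proof.* Restrict both players to finite sets that increase to a dense subset of $\mathfrak B_n$. Let $\nu$ be a weak limit point of optimal strategies of these finite symmetric games. Lower semicontinuity gives $u^-(\mathbf x,\nu)\le\frac12$, first on the dense subset and then everywhere. It remains to account for draws.

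Suppose that $\mathbf x$ takes at least two positive values. Choose a vector $\mathbf v$ with sum zero that is constant on the level sets of $\mathbf x$ and vanishes exactly where $\mathbf x$ does. Consider the two allocations
$$(1-\varepsilon^2)(\mathbf x\pm\varepsilon\mathbf v)+\varepsilon^2(\tfrac1n,\dots,\tfrac1n).$$
Against a fixed allocation and for small $\varepsilon$, both keep all the wins of $\mathbf x$, and each draw becomes a win for at least one of them. Fatou's lemma gives $u(\mathbf x,\nu)\le\frac12$.

Otherwise $\mathbf x=(0,\dots,0,\frac1j,\dots,\frac1j)$. Lower its first positive coordinate by $\varepsilon$ and raise all the others by $\varepsilon/(n-1)$. Every allocation other than $\mathbf x$ is strictly smaller than $\mathbf x$ in the lowered coordinate, and against $\mathbf x$ itself the new allocation wins $n-1$ battlefields. Fatou's lemma applies again. ∎

## 3. The equilibrium for many battlefields

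This section defines the strategy and states the main results.

**Definition 3.1.** Let $0<T<\infty$, let $a<b$ be smooth functions on $(0,T)$, and let $D(z,t)$ be smooth and positive for $a(t)\le z\le b(t)$. Put
$$s=1-\frac{e^{t-z}}{D},\qquad Q=D+D_z.$$
These data *solve the free boundary problem* if the following conditions hold.

- **(F1)** $D_t=D_{zz}$.
- **(F2)** At $z=a(t)$ we have $D_z=0$ and $sD_{zz}=D$.
- **(F3)** At $z=b(t)$ we have $D=e^t$ and $b'=-Q/D$.
- **(F4)** The functions $Q$, $L=Q_z/Q$ and $\Omega=-L_z$ are positive.
- **(F5)** $b-a\to0$ at both ends of $(0,T)$, and $D(a(t),t)\to0$ as $t\to0$.

The subscripts $a$ and $b$ will denote values on the two boundaries, as functions of $t$. Given a solution, define
$$y=\int_z^{b(t)}Q\,dz',\qquad h=y+D,\qquad k=D_a'-D_a .$$
Lemma 4.1 shows that $s$ is strictly increasing in $z$, and that $s_a$ increases strictly from $0$. So we may use $(s,t)$ as coordinates, ranging over
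$$\mathcal A=\{(s,t):0<t<T,\ s_a(t)\le s\le s_b(t)\}.$$
On the larger set $\mathcal E=\{(s,t):0<t<T,\ 0<s\le s_b(t)\}$, put
$$x(s,t)=\begin{cases}h(s,t)&\text{if }(s,t)\in\mathcal A,\\[2pt] h_a(\tau)+\int_\tau^tk&\text{if }s=s_a(\tau)\text{ with }\tau<t.\end{cases}$$
For $(w,t)\in\mathcal A$, the profile with *cutoff* $w$ and *floor* $y(w,t)$ is
$$q_{w,t}(s)=\begin{cases}x(s,t)&\text{if }s<w,\\ y(w,t)&\text{if }s\ge w.\end{cases}$$
The strategy $\pi$ draws $(z,t)$ with density $e^{-t}D\,(L+\Omega)$ and plays $q_{w,t}$ with $w=s(z,t)$.

**Theorem 3.2.**

1. *The free boundary problem has exactly one solution.*
2. *The measure $\pi$ is a probability measure on $\mathfrak B_\infty$, and $(\pi,\pi)$ is the only Nash equilibrium of $ACB(1,1,\infty)$.*
3. *Each $q_{w,t}$ is strictly decreasing on $(0,w)$, with values in $(1,3]$ there. Under $\pi$, the floor is uniform on $[0,1]$ and the cutoff has mean $\frac12$.*

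**Theorem 3.3.**

1. *For every $n$, drawing a profile from $\pi$ and averaging it over each of the $n$ blocks is a $\frac4n$-optimal strategy of $ACB(1,1,n)$.*
2. *If $\nu_n$ is $\varepsilon_n$-optimal in $ACB(1,1,n)$ and $\varepsilon_n\to0$, then $\nu_n\to\pi$ weakly as measures on $L^1(0,1)$. In particular, this holds for every sequence of equilibrium strategies.*

Before the proofs, here is the intuition. Think of $e^{-t}$ as the marginal value of force to a player who uses $q_{w,t}$. Shifting force between graded battlefields must not pay, so the opponent's marginal at rank $s$ should have density $e^{-t}$ at $x(s,t)$. Moving the cutoff must not pay either, so at rank $w$ the average density between the floor and $x(w,t)$ should also be $e^{-t}$.

When both players use the same strategy, these conditions lead to the equation $S_t=-D^2/S_{ss}$ for the cumulative spending $S=\int_0^sx$. A Legendre transform turns it into the heat equation, a device familiar from portfolio selection [KLS87]. The proofs do not rely on this derivation.

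## 4. Optimality

In this section and the next, we fix any solution of the free boundary problem. Here we show that $\pi$ is optimal and find all best responses to it. Write $\alpha=L_a$ and $g=e^{-t}D_a$.

**Lemma 4.1.** *We have $s_z>0$, $s_a'>0$, $s_b'<0$, $y_a'<0$ and $g'=e^{-t}k>0$. There is a number $\sigma\in(0,1)$ such that*
$$(s_a,s_b,y_a,g)\to(0,1,1,0)\ \text{ as }t\to0,\qquad (s_a,s_b,y_a,g)\to(\sigma,\sigma,0,1)\ \text{ as }t\to T.$$
*For each fixed $s$, both $h(s,t)$ and $y(s,t)$ tend to $1$ as $t\to0$.*

*Proof.* Differentiating $D_b=e^t$ gives $D_{zz}=D+D_zQ/D$ at $b$. Equivalently,
$$L_b=Q_b/D_b=-b'.\tag{1}$$
Since $Q$ solves the heat equation, in the coordinates $(z,t)$ we obtain
$$y_z=-Q,\quad y_t=-Q_z,\quad h_z=-D,\quad s_z=\frac{(1-s)Q}{D},\quad s_t=(1-s)\Big(\frac{D_{zz}}D-1\Big).\tag{2}$$

At $a$ we have $Q=D$ and $D_{zz}=\alpha D$. Hence $s_a=1/\alpha$, so $\alpha>1$. Also $D_a'=\alpha D_a$, so $k=(\alpha-1)D_a>0$. Differentiating the condition $D_z=0$ along $a$ gives
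$$a'=-D_{zzz}/D_{zz}=1-\alpha+\Omega_a/\alpha.$$
It follows that
$$(\log(1-s_a))'=-\Omega_a/\alpha<0,\qquad y_a'=-Q_a(1+\Omega_a/\alpha)<0.$$
Finally $s_b=1-e^{-b}$, and $b'<0$.

Since $(e^zD_z)_z=e^zQ_z>0$, we have $D_z\ge0$. Therefore
$$D_a\le D\le e^t,\qquad D\le Q,\qquad 0\le h-e^t\le e^t(b-a).$$

Let $t\to0$. Then $h\to1$ uniformly, $g\to0$, and $y_a=h_a-D_a\to1$. Since $(\log g)'=\alpha-1$ and $\alpha$ is monotone, $\alpha\to\infty$, so $s_a\to0$. Moreover $(1-s)D=e^{t-z}\le D_a\to0$. This shows that $s_b\to1$, and that $D\to0$ at each fixed $s$.

Let $t\to T$. Then $\alpha$ stays bounded, and
$$1\le D_b/D_a\le Q_b/Q_a\le e^{\alpha(b-a)}\to1.$$
Hence $g\to1$, $y_a\le Q_b(b-a)\to0$, and $(1-s_a)/(1-s_b)=e^{b-a}D_b/D_a\to1$. ∎

For $s\in(0,1)$, the times $t$ with $(s,t)\in\mathcal A$ therefore form an interval with endpoints $0$ and $\tau(s)$. Here $\tau$ is the inverse of $s_a$ on $(0,\sigma)$ and the inverse of $s_b$ on $(\sigma,1)$, and $\tau(\sigma)=T$. From now on, partial derivatives refer to the coordinates $(s,t)$ unless stated otherwise.

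**Lemma 4.2.** *Put $S(s,t)=\int_0^sx(s',t)\,ds'$ and $U=S_t$. The functions $S$ and $x$ are $C^1$ on $\mathcal E$, and*
$$U>0,\qquad x_s<0,\qquad 1<x\le1+e^T.$$
*For $s<s_b(t)$ we have $0<x_t=U_s\le k$. Each $q_{w,t}$ belongs to $\mathfrak B_\infty$. In the coordinates $(w,t)$, the measure $\pi$ has density $-e^{-t}U_{ss}>0$ on $\mathcal A$, and its mass is $1$.*

*Proof.* We construct $S$ differently and then identify it with the integral. On $\mathcal A$, put $S=1-(1-s)y$. By (2), $y_s=-D/(1-s)$ and $y_t=-Q$. Hence
$$S_s=h,\quad U=(1-s)Q,\quad h_s=-\frac{D^2}U,\quad U_s=DL-Q,\quad U_{ss}=-\frac{D^2(L+\Omega)}U.\tag{3}$$
By (1), $U_s=0$ at $s_b$. At $s_a$ we have $U=sk$ and $U_s=k$.

Off $\mathcal A$, put $S(s,t)=S(s,\tau(s))+s\int_{\tau(s)}^tk$. When we differentiate in $s$, the terms containing $\tau'$ cancel because of the boundary values just found. So off $\mathcal A$,
$$S_s=x,\qquad U=sk(t),\qquad x_s=h_s(s,\tau(s))=-\frac{D_a(\tau(s))}{1-s}.\tag{4}$$
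These formulas match (3) along $s=s_a(t)$. This gives the regularity and the claims about $U$, $x_s$ and $U_s$.

Since $x(s,0+)=1$ and $\int_0^Tk\le e^T\int_0^Tg'=e^T$, the bounds on $x$ follow. Also $S(0+,t)=0$, because $y_a(0+)=1$. Thus $S=\int_0^sx$.

On $\mathcal A$ we have $0\le y<1$, since $y$ decreases in $t$ from $1$. So $q_{w,t}$ is nonincreasing, and its integral is $S+(1-w)y=1$. The formula for the density follows from $s_z=U/D$. The total mass is $\int_0^Te^{-t}k\,dt=1$. ∎

We extend $y$ and $D$ to $\mathcal E$ by $y=(1-S)/(1-s)$ and $D=x-y$. Then $y_s=-D/(1-s)$ and $y_t<0$ throughout $\mathcal E$. Let
$$G(s,\xi)=\pi\{q:q(s)\le\xi\}$$
be the marginal distribution function at rank $s$.

**Lemma 4.3.** *The distribution $G(s,\cdot)$ has a density. This density equals $e^{-t}$ at $x(s,t)$ for $(s,t)\in\mathcal E$, equals*
$$p=e^{-t}(1-D/Q)$$
*at $y(s,t)$ for $(s,t)\in\mathcal A$, and vanishes elsewhere. In particular, $G(s,\cdot)$ is $1$-Lipschitz.*

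*Proof.* On the event $w>s$, the parameter $t$ has density $e^{-t}U_s(s,t)$, and $q(s)=x(s,t)$. Since $x_t=U_s$, this gives the density above $1$.

On the event $w\le s$, the value $q(s)$ is the floor. The pair $(w,y)$ has density $-e^{-t}U_{ss}/Q$ on the image of $\mathcal A$. For fixed $w$, the floor ranges between $1$ and a lower limit, which is $y_a(\tau(w))$ for $w<\sigma$ and $0$ otherwise. By Lemma 4.1, each line $y=\text{const}\in(0,1)$ therefore enters the image of $\mathcal A$ through the boundary $z=a$, and remains in it for all larger $w$. At the entry point, $p=0$.

In the coordinates $(z,t)$, let $V=\partial_t-L\partial_z$. Using (2), we find
$$Vy=0,\qquad Vs=-U/D,\qquad VQ=-\Omega Q,\qquad VD=(1+L)D-Q.$$
Hence $Vp=-e^{-t}(L+\Omega)D/Q$. Along a line of constant $y$, we get
$$\frac{dp}{ds}=\frac{Vp}{Vs}=-\frac{e^{-t}U_{ss}}Q.$$
Integrating the density of $(w,y)$ over $w\le s$ therefore gives $p$. ∎

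With the convention that $U_s=0$ outside $\mathcal E$, the first paragraph of the proof also gives
$$G(s,x(s,t))=1-\int_t^Te^{-t'}U_s(s,t')\,dt'\ge g(t),\tag{5}$$
with equality off $\mathcal A$.

**Lemma 4.4.** *Let $(s,t)\in\mathcal E$, and write $x=x(s,t)$ and $y=y(s,t)$. For every $\xi\ge y$,*
$$G(s,\xi)\le G(s,x)+e^{-t}(\xi-x).$$
*Equality holds exactly when $\xi=x$, or when $\xi=y$ and $(s,t)\in\mathcal A$.*

*Proof.* For $\xi\ge1$ this follows from Lemma 4.3, since the density exceeds $e^{-t}$ on $(1,x)$ and is smaller than $e^{-t}$ beyond $x$.

For $\xi=y$, consider $K=G(s,x)-G(s,y)-e^{-t}D$. On $\mathcal A$,
$$K_t=e^{-t}x_t+pQ+e^{-t}D-e^{-t}(x_t+Q)=0,$$
and $K\to0$ as $t\to0$. So $K=0$ on $\mathcal A$.

Off $\mathcal A$ we have $G(s,y)=0$ and $G(s,x)=g(t)$, so $K=e^{-t}(D_a(t)-D(s,t))$. Since $D$ increases strictly in $t$, (4) gives
$$D_s=\frac{D(s,t)-D(s,\tau(s))}{1-s}>0\qquad\text{for }s<s_a(t).$$
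Hence $K>0$ off $\mathcal A$.

Finally, let $y<\xi<1$. Then $\xi=y(s,t')$ for some $t'<t$. Put $x'=x(s,t')$. The two cases already proved give
$$G(s,\xi)\le G(s,x')-e^{-t'}(x'-\xi)<G(s,x')-e^{-t}(x'-\xi)\le G(s,x)+e^{-t}(\xi-x).\qquad∎$$

Extend each $S(\cdot,t)$ by the value $1$ beyond $s_b(t)$. These functions are concave and uniformly Lipschitz. As $t\to T$ they increase to a concave function $M$, which equals $1$ exactly on $[\sigma,1]$. Let $q^*\in\mathfrak B_\infty$ be its right derivative. For $s<\sigma$, the value $q^*(s)=x(s,T-)$ is the top of the support of $G(s,\cdot)$. For $s\ge\sigma$ it is zero.

Since $G$ has no atoms, the payoff against $\pi$ is
$$\Phi(q)=u(q,\pi)=u^-(q,\pi)=\int_0^1G(s,q(s))\,ds,$$
which is continuous on $\overline{\mathfrak B}$. To maximize it, we use the curves $S(\cdot,t)$ as a field of extremals, following Weierstrass's method in the calculus of variations.

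**Proposition 4.5.** *We have $\sigma=\frac12$, and $\Phi\le\frac12$ on $\overline{\mathfrak B}$. Equality holds exactly for the profiles $q_{w,t}$, the constant profile $1$, and $q^*$.*

*Proof.* **A potential.** The map $(s,t)\mapsto(s,S(s,t))$ is a $C^1$ diffeomorphism from the interior of $\mathcal E$ onto the convex region
$$\mathcal R=\{(s,S):0<s<1,\ s<S<M(s)\}.$$
Define $\Psi$ on $\mathcal R$ by
$$\Psi(s,S(s,t))=\int_0^sG(s',x(s',t))\,ds'.$$
By (5), the $t$-derivative of the right side is $e^{-t}U$. Therefore
$$\Psi_S=e^{-t},\qquad\Psi_s=G(s,x)-e^{-t}x.$$
So $\Psi$ is Lipschitz and extends to the closure of $\mathcal R$. By (5), $\Psi(s,M(s))=s$ for $s\le\sigma$. On the edge $S=1$, $\sigma<s<1$, we have $G(s,x)=1$ and $x=e^t$, so $\Psi_s=0$. Hence $\Psi(s,1)=\sigma$ for $\sigma\le s\le1$.

**The upper bound.** Let $q\in\mathfrak B_\infty$ be nonconstant. Put $\Lambda(s)=\int_0^sq$, and let $s_0$ be the first point at which $\Lambda=1$.

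If $s_0\le\sigma$, then $\Phi(q)\le s_0\le\sigma$. Equality requires $q\ge q^*$, so it holds exactly for $q=q^*$.

If $s_0>\sigma$, let $s_1<\sigma$ be the last point of $[0,\sigma]$ at which $\Lambda=M$. For $s_1<s<s_0$, the point $(s,\Lambda(s))$ lies in $\mathcal R$, so $\Lambda(s)=S(s,t(s))$ for a unique $t(s)$. Because $q$ is nonincreasing,
$$q(s)\ge\frac{1-\Lambda(s)}{1-s}=y(s,t(s)).\tag{6}$$
Lemma 4.4 now gives
$$G(s,q(s))\le\frac{d}{ds}\Psi(s,\Lambda(s))\quad\text{almost everywhere on }(s_1,s_0).\tag{7}$$
Consequently
$$\Phi(q)\le s_1+\Psi(s_0,1)-\Psi(s_1,M(s_1))=\sigma.$$

For $q=q_{w,t}$ we have $s_0>\sigma$ and $s_1=0$. On $(0,w)$ we have $t(s)=t$ and $q=x$. On $(w,s_0)$, (6) is an equality, and $(s,t(s))\in\mathcal A$ by the description of the lines of constant $y$ in Lemma 4.3. So (7) is an equality, and $\Phi(q_{w,t})=\sigma$.

Letting $t\to0$ with $w=\sigma$ gives $\Phi(1)=\sigma$. Averaging over $\pi$ gives $\sigma=u(\pi,\pi)=\frac12$.

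**The cases of equality.** Suppose that $q$ is nonconstant, $s_0>\sigma$ and $\Phi(q)=\frac12$. Then (7) is an equality almost everywhere. Let $w$ be the infimum of the points of $(s_1,s_0)$ at which (6) is an equality, with $w=s_0$ if there are none. Then $q$ is constant on $(w,1)$.

If $w=s_1$, then $s_1>0$, since $q$ is nonconstant. In that case $t(s)\to T$ as $s\downarrow s_1$. So $(s,t(s))\notin\mathcal A$ for $s$ just above $s_1$, and (7) is strict there. This is impossible, so $w>s_1$.

On $(s_1,w)$, Lemma 4.4 forces $q(s)=x(s,t(s))$ almost everywhere. Since $\Lambda'=x+Ut'$, the function $t(s)$ equals a constant $t$ on this interval. The equation $S(s_1,t)=M(s_1)$ then forces $s_1=0$. If $w=s_0$, then $w=s_b(t)$. Otherwise, equality in (7) just above $w$ gives $(w,t)\in\mathcal A$. In both cases $q=q_{w,t}$.

If $\int q<1$, add a multiple of $s^{-1/2}$ to obtain a member of $\mathfrak B_\infty$. This does not decrease $\Phi$. The new profile is unbounded, so it is not one of the maximizers just found. Hence $\Phi(q)<\frac12$. ∎

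*Remark.* There is an independent check that $\sigma=\frac12$. Differentiation shows that
$$s_b+g^2s_a+e^{-2t}\int_{s_a}^{s_b}D^2\,ds$$
does not depend on $t$. Its limits at $0$ and $T$ are $1$ and $2\sigma$.

## 5. Uniqueness

This section shows that $\pi$ is the only optimal strategy. The hypothesis is weakened so that it also covers limits of strategies from the finite games.

**Proposition 5.1.** *Let $\nu$ be a probability measure on $\overline{\mathfrak B}$ such that $u^-(q,\nu)\le\frac12$ for every $q\in\mathfrak B_\infty$. Then $\nu=\pi$.*

*Proof.* Put $H(s,\xi)=\nu\{r:r(s)<\xi\}$ and
$$F(q)=u^-(q,\nu)=\int_0^1H(s,q(s))\,ds.$$
Since $G$ has no atoms, $\int F\,d\pi+\int\Phi\,d\nu=1$. Both integrands are at most $\frac12$, so both equal $\frac12$ almost everywhere.

Thus $q_{w,t}$ maximizes $F$ for Lebesgue-almost every $(w,t)\in\mathcal A$. By Proposition 4.5,
$$\nu=c_0\delta_1+c_1\delta_{q^*}+\nu_0,$$
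where $\nu_0$ is carried by the profiles $q_{w,t}$. We regard $\nu_0$ as a measure on $\mathcal A$. Four kinds of deviation will determine $\nu$.

**Step 1: raising the top.** Fix a compact interval $I\subset(0,T)$, and put $\bar s=\frac12\min_Is_a$. Take a maximizer $q_{w,t}$ with $t\in I$. Raise it by $\varepsilon$ on $(0,\bar s)$, and pay for this by lowering it to its floor on $[w-\delta,w)$. Since $D\ge D_a$ on $\mathcal A$, this is feasible for small $\varepsilon$, uniformly in $(w,t)$, with $\delta\le\varepsilon/\min_ID_a$.

The loss is at most $\delta$. The gain is at least
$$\bar s\cdot\nu_0\Big\{(w',t'):0\le\int_t^{t'}k<\varepsilon\Big\}.$$
The gain cannot exceed the loss, and this holds for almost every $t\in I$. Hence the $t$-marginal of $\nu_0$ has a locally bounded density. We may write $\nu_0=\nu_t(dw)\,dt$, where the mass of $\nu_t$ is locally bounded.

**Step 2: tilting the graded part.** On the open range of $x(s,\cdot)$, the function $H(s,\cdot)$ has density
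$$m(s,t)=\frac{\nu_t((s,1))}{U_s(s,t)}\quad\text{at }x(s,t).$$
This density is bounded on compact subsets of the interior of $\mathcal E$. By Fubini's theorem, almost every $t$ has the following two properties:

- for almost every $s<s_b(t)$, the function $H(s,\cdot)$ is differentiable at $x(s,t)$, with derivative $m(s,t)$;
- for almost every $w\in(s_a(t),s_b(t))$, the profile $q_{w,t}$ maximizes $F$.

Fix such a $t$ and such a $w$. Let $\zeta$ be smooth and compactly supported in $(0,w)$, with $\int\zeta=0$. Since $x_s<0$, the profiles $q_{w,t}\pm\varepsilon\zeta$ are feasible for small $\varepsilon$. Dominated convergence gives $\int m(s,t)\zeta(s)\,ds=0$.

Letting $w\uparrow s_b(t)$, we see that $m(s,t)$ equals a number $m(t)$ for almost every $s$. Therefore
$$\nu_0=-m(t)\,U_{ss}(w,t)\,dw\,dt.$$

**Step 3: moving the cutoff.** For $s<\frac12$ and $\xi<1$, we now have
$$H(s,x(s,t))=1-c_1-\int_t^Tm(t')U_s(s,t')\,dt',\qquad H(s,\xi)=\nu_0\{w\le s,\ y<\xi\}.$$
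Both expressions are continuous in their arguments.

Keep $t$ as in Step 2, and take a maximizer $q_{w,t}$ with $s_a(t)<w<\frac12$. Move its cutoff to $w+\delta$, for $\delta$ of either sign, without changing the floor. This costs $\delta D(w,t)+o(\delta)$. Pay for it with a multiple of a fixed smooth bump supported in $(0,s_a(t))$. The first variation of $F$ must vanish, so
$$H(w,x(w,t))-H(w,y(w,t))=m(t)D(w,t).$$

Let $w\downarrow s_a(t)$. The second term tends to $0$, and the first tends to
$$\gamma(t)=c_0+\int_0^tmk.$$
Thus $\gamma=mD_a$ almost everywhere, and $\gamma'=mk=\gamma g'/g$. It follows that $\gamma=Cg$ for a constant $C$. Hence $c_0=0$ and $m=Ce^{-t}$, which means that
$$\nu=C\pi+(1-C)\delta_{q^*}.$$

**Step 4: beating $q^*$.** Replace $q^*$ by zero on $[\frac12-\delta,\frac12)$, and spread the force saved evenly over $(0,1)$. The new profile beats $q^*$ on a set of measure at least $1-\delta$, and it tends to $q^*$ as $\delta\to0$. Its value of $F$ therefore tends to $\frac C2+(1-C)$. This is at most $\frac12$ only if $C=1$. ∎

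## 6. Solving the free boundary problem

This section constructs a solution and completes the proof of Theorem 3.2.

We use a hodograph transformation, taking $L$ as the space variable and $\Omega$ as the unknown. Consider the following system for $\Omega(L,t)>0$ on an interval $0<\beta(t)\le L\le\alpha(t)$:
$$\begin{aligned}&\Omega_t=\Omega^2(\Omega_{LL}-2),\\ &\Omega_L=-\beta/\Omega,\qquad\ \ \beta'=-\beta(1+\Omega)&&\text{at }L=\beta,\\ &\Omega_L=2+\Omega/\alpha,\quad\ \alpha'=-(\alpha-1)\Omega&&\text{at }L=\alpha.\end{aligned}\tag{8}$$
Write $\Delta=\alpha-\beta$.

We need two standard facts about a linear uniformly parabolic equation $f_t=c_2f_{\rho\rho}+c_1f_\rho+c_0$ on $[0,1]$, with $f_\rho$ prescribed at both ends [LSU68, Chapter IV, §§5, 9, 10]. Here $C^\theta$ denotes the parabolic Hölder classes.

- **Schauder estimates.** Let $0<\theta<1$. If the coefficients are $C^\theta$, the boundary data are $C^{1+\theta}$, and the initial data are $C^{2+\theta}$ and compatible, there is a unique solution, with a $C^{2+\theta}$ estimate. Away from the initial time, the estimate holds for every noninteger $\theta>0$.
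- **$L^p$ estimates.** Suppose that $c_2$ is Hölder continuous, $c_1$ and $c_0$ are bounded, and the boundary data are $\frac12$-Hölder in $t$. Then away from the initial time, bounded solutions satisfy $W^{2,1}_p$ estimates for large finite $p$, and hence $C^{1+\theta}$ estimates for $0<\theta<1$.

**Lemma 6.1.** *Given $\alpha>\beta>0$ and smooth positive initial data satisfying the two conditions on $\Omega_L$, the system (8) has a solution for a short time. It is smooth after the initial time, and $\Omega$ and $\Omega_L$ are continuous up to that time.*

*Suppose that $\alpha$, $1/\beta$, $1/\Delta$, $\Omega$, $1/\Omega$ and $|\Omega_L|$ are at most $C$ on a bounded time interval $(t_0,t_1)$. Then each derivative of the solution is bounded on $(t_0+\eta,t_1)$ in terms of $C$ and $\eta$, and the solution extends beyond $t_1$.*

*Proof.* The function $f(\rho,t)=\Omega(\beta+\rho\Delta,t)$ satisfies
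$$f_t=\Delta^{-2}f^2f_{\rho\rho}+\Delta^{-1}(\beta'+\rho\Delta')f_\rho-2f^2$$
on $[0,1]$. The boundary values of $f_\rho$, and the speeds $\alpha'$ and $\beta'$, are smooth functions of $\alpha$, $\beta$ and the boundary values of $f$.

Take a trial function with the prescribed initial values, in the unit $C^{1+\theta}$ ball about the initial data. Solve the ordinary differential equations for $\alpha$ and $\beta$, freeze the coefficients and boundary data, and solve the resulting linear problem. By the Schauder estimates, this map is bounded and Lipschitz into $C^{2+\theta}$. For functions that vanish initially, the norm of the embedding $C^{2+\theta}\to C^{1+\theta}$ tends to zero with the length of the time interval. So the map is a contraction of the ball for a short time. Repeated use of the Schauder estimates makes its fixed point smooth after the initial time.

For the second claim, write the equation as $(1/\Omega)_t=-(\Omega_L-2L)_L$. Integrate it over a time interval of length $\delta$ and a space interval of length $\sqrt\delta$. Since $\Omega_L$ and the boundary speeds are bounded, this shows that $f$ is $\frac12$-Hölder in $t$. The $L^p$ estimates, followed by the Schauder estimates, bound all derivatives. We may then restart the solution at $t_1$. ∎

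Only some solutions of (8) come from the free boundary problem. At a fixed time, define $W$ and $R(L)$ by
$$W=\int_\beta^\alpha\frac{dL}\Omega,\qquad \Omega R_L=-(L-R)(1+R),\qquad R(\alpha)=0.$$
Then $0<R<\alpha$ on $[\beta,\alpha)$. We call $\Omega$ *balanced* if $R(\beta)=\beta-1$. This implies $\beta>1$.

**Lemma 6.2.** *A solution of (8) that is balanced at one time remains balanced. On the interior of its time interval, it yields functions satisfying (F1)–(F4), with $b-a=W$ and $D_z/D=R$.*

*Proof.* Choose $b$ with $b'=-\beta$, and put
$$z(L,t)=b-\int_\beta^L\frac{dL'}\Omega,\qquad a=b-W.$$
From (8) we get $z_L=-1/\Omega$ and $z_t=\Omega_L-2L$. The inverse function $L(z,t)$ therefore satisfies
$$L_z=-\Omega,\qquad L_t=L_{zz}+2LL_z,$$
and $a'=1-\alpha+\Omega_a/\alpha$.

We now work in the coordinates $(z,t)$. By the Cole–Hopf transformation, there is a positive solution $Q$ of the heat equation with $Q_z/Q=L$. Define $D>0$ by $D+D_z=Q$ and $D_a=Q_a$. At $a$ we then have $D_z=0$ and $D_{zz}=\alpha D$. Also at $a$,
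$$D_t=Q_a'=Q_a(\alpha^2-\Omega_a+\alpha a')=\alpha D.$$
So $D_t-D_{zz}$ vanishes at $a$. It is annihilated by $1+\partial_z$, so it vanishes everywhere. The function $D_z/D$ vanishes at $a$ and satisfies
$$R_z=(L-R)(1+R),\tag{9}$$
so it equals $R$.

Put $N=\beta D_b-Q_b$, so that balance means $N=0$. We compute $Q_b'=-\Omega_bQ_b$ and $D_b'=D_b+N$. Hence $N'=(\beta-\Omega_b)N$, and balance persists. It follows that $D_b'=D_b$. After multiplying $Q$ by a constant, (F3) holds.

Finally, $e^{t-a}/D_a$ and $1-1/\alpha$ are positive and have the same logarithmic derivative $-\Omega_a/\alpha$. A translation of $z$ makes them equal, which gives (F2). ∎

Equation (9) gives $(\beta-R)(1+R)\le R_z\le\alpha(1+R)$. For $\beta>1$, comparison with the two corresponding equations shows that
$$W<\frac{\log\beta}\alpha\ \Rightarrow\ R(\beta)<\beta-1,\qquad W>\frac{2\log\beta}{\beta+1}\ \Rightarrow\ R(\beta)>\beta-1.\tag{10}$$
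These implications hold for any positive function $\Omega$ on $[\beta,\alpha]$.

The solution we want starts from $\beta=\infty$. We obtain it as a limit.

**Lemma 6.3.** *There is a smooth balanced solution of (8) on some interval $(0,t_*)$ such that $t/2\le1/\beta\le3t$ and $\Delta\le\sqrt\beta$.*

*Proof.* Fix $\beta_*>625$ so large that, for every $\beta\ge\beta_*$,
$$\frac{50}{\beta-25}<\frac{\log\beta}{\beta+25},\qquad\frac1{3\sqrt\beta}>\frac{2\log\beta}{\beta+1}.$$
Write $v=L-\beta$, and consider the inequalities
$$25\le\Delta\le\sqrt\beta,\qquad\frac{\beta-v}2\le\Omega\le2\beta-v+\frac{v^2}8.\tag{11}$$
They imply $\Omega\le3\beta$. Suppose that they hold with $\beta\ge\beta_*$. By (10), $\Delta=25$ implies $R(\beta)<\beta-1$, while $\Delta=\sqrt\beta$ implies $R(\beta)>\beta-1$.

**Initial data.** Take $\beta=\beta_0\ge2\beta_*$ and $\Delta\in[25,\sqrt\beta\,]$. Put
$$\Omega=\tfrac32\beta-\tfrac23v+\kappa v^2,\qquad\text{where}\quad\kappa\Delta\Big(2-\frac\Delta\alpha\Big)=\frac83+\frac{\frac32\beta-\frac23\Delta}{\alpha}.$$
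Both conditions on $\Omega_L$ in (8) hold, and $0<\kappa\Delta<\frac52$. Hence the bounds on $\Omega$ in (11) hold strictly, and $-2\le\Omega_L\le5$. By the intermediate value theorem, some choice of $\Delta$ makes these data balanced. We start the solution from them at time $0$.

**The inequalities (11) remain strict while $\beta\ge\beta_*$.** Balance prevents $\Delta$ from reaching either of its bounds. Consider a first contact of $\Omega$ with one of its bounds.

At an interior contact with the lower bound $\beta-L/2$, we would have $\Omega_t\le\beta'<-\beta^2/2$. But the equation gives $\Omega_t\ge-2\Omega^2\ge-\beta^2/2$. A contact at $L=\beta$ requires $\Omega_L\ge-\frac12$, whereas (8) gives $\Omega_L=-2$. A contact at $L=\alpha$ requires $\Omega_L\le-\frac12$, whereas (8) gives $\Omega_L>0$.

At an interior contact with the upper bound, we would have
$$\Omega_t\ge(3-v/4)\beta'\ge-3\beta(1+2\beta).$$
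But there $\Omega\ge2\beta-2$ and $\Omega_{LL}\le\frac14$, so $\Omega_t\le-7(\beta-1)^2$, which is smaller. A contact at $L=\beta$ requires $\Omega_L\le-1$, whereas (8) gives $\Omega_L=-\frac12$. A contact at $L=\alpha$ requires $\Omega_L\ge\Delta/4-1>5$, whereas (8) gives $\Omega_L\le5$.

**Passing to the limit.** The function $P=\Omega_L$ satisfies
$$P_t=\Omega^2P_{LL}+2\Omega PP_L-4\Omega P.\tag{12}$$
Its initial and boundary values lie in $[-2,5]$, so the maximum principle keeps it in that range. By Lemma 6.1, the solution continues as long as $\beta\ge\beta_*$.

By (8) and (11), $\frac12\le(1/\beta)'\le3$. Hence the solution exists up to $t_*=1/(6\beta_*)$, and
$$\frac t2\le\frac1\beta-\frac1{\beta_0}\le3t.$$
On compact subsets of $(0,t_*)$, the bounds required by Lemma 6.1 do not depend on $\beta_0$. A subsequence therefore converges with all derivatives as $\beta_0\to\infty$. Its limit has the required properties. ∎

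**Proposition 6.4.** *The free boundary problem has a solution.*

*Proof.* Continue the solution of Lemma 6.3 to a maximal interval $(0,T)$. It stays balanced, so $\beta>1$. Since $\beta'\le-\beta$, we have $T<\infty$. By Lemma 6.2, only (F5) remains to be checked.

As $t\to0$, we have $\beta\to\infty$, so $W\to0$ by (10). Equation (9) gives $-\partial_z\log(\alpha-R)\le1+R$. Integrating over $[a,b]$, we get
$$W+\log\frac{D_b}{D_a}\ge\log\frac\alpha{\Delta+1}\to\infty.$$
Since $D_b=e^t$, it follows that $D_a\to0$.

Now fix $t_1\in(0,T)$ and work on $[t_1,T)$, where $1<\beta<\alpha\le\alpha(t_1)$. The signs of $\Omega_L$ at the two ends show that the minimum of $\Omega$ is attained in the interior. Comparison with $\omega'=-2\omega^2$ then gives $\Omega\ge c>0$. The boundary values of $\Omega_L$ are therefore bounded below, and (12) gives $\Omega_L\ge-C$.

We claim that $\liminf_{t\to T}W=0$. If $\Omega(\beta(t),t)$ is unbounded, this follows from $\Omega\ge\Omega(\beta,t)-C\Delta$.

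Otherwise, choose $C'>4\alpha(t_1)$ such that $\Omega<C'(L-\frac12)$ at time $t_1$ and along $L=\beta$. A first contact with this bound cannot be interior, since there $\Omega_t\le-2\Omega^2<0$. It cannot be at $L=\alpha$, since there
$$\Omega_L=2+C'-\frac{C'}{2\alpha}<C'.$$
So $\Omega$ is bounded, and by (12) so is $\Omega_L$. Lemma 6.1 and the maximality of $T$ now force $\liminf\Delta=0$. Since $W\le\Delta/c$, the claim follows.

Finally, $W'=b'-a'\le\alpha(t_1)$. Together with the claim, this gives $W\to0$ as $t\to T$. ∎

*Proof of Theorem 3.2.* Proposition 6.4 gives a solution. Lemma 4.2 and Propositions 4.5 and 5.1 prove part 2 for any solution.

In particular, two solutions give the same $\pi$, and hence the same $G$. By Lemma 4.3, $x(s,t)$ is the point above $1$ at which $G(s,\cdot)$ has density $e^{-t}$. So $G$ determines $\mathcal E$ and $x$, and with them $S$, $y$ and $D$ as functions of $(s,t)$. It determines $\mathcal A$ through the equality case of Lemma 4.4. Since $z=t-\log((1-s)D)$, the two solutions coincide. This proves part 1.

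For part 3, note that $e^t=x(s_b,t)\le1/s_b<2$. Hence $e^T\le2$, and Lemma 4.2 gives $1<x\le3$ and $x_s<0$. The floor takes values in $[0,1)$, and its distribution function there is $\lim_{s\to1}G(s,\cdot)$. This function is $1$-Lipschitz and vanishes at $0$, so the floor is uniform. Finally, the mean of $1-w$ is $\Phi(1)=\frac12$. ∎

## 7. Equilibria of the game $ACB(1,1,n)$

This section transfers the result to finitely many battlefields.

*Proof of Theorem 3.3.* Let $\pi_n$ be the block-averaged strategy. Averaging preserves monotonicity and total force, so $\pi_n$ is carried by $\mathfrak B_n$.

Let $r\in\mathfrak B_n$ have values $r_1\ge\dots\ge r_n$ on the blocks, and put $\bar r_i=\min(r_i,3)$. Let $i<n$, and let $s$ lie in block $i+1$. The average of any profile $q$ over block $i$ is at least $q(s)$. So the probability that $r$ wins or draws block $i$ against $\pi_n$ is at most
$$G(s,r_i)=G(s,\bar r_i)\le G(s,r_{i+1})+\bar r_i-\bar r_{i+1}.$$
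Here we used Theorem 3.2(3) and Lemma 4.3. Integrate over block $i+1$, sum over $i<n$, and concede the last block. This gives
$$u(r,\pi_n)\le\Phi(r)+\frac3n+\frac1n\le\frac12+\frac4n,$$
which proves part 1.

For part 2, let $\nu$ be the weak limit of a subsequence of $(\nu_n)$ on the compact space $\overline{\mathfrak B}$. Given $q\in\mathfrak B_\infty$, its block averages $q_n\in\mathfrak B_n$ converge to $q$. By lower semicontinuity, along the subsequence,
$$u^-(q,\nu)\le\liminf u^-(q_n,\nu_n)\le\tfrac12.$$
Proposition 5.1 gives $\nu=\pi$, so the whole sequence converges to $\pi$. All these measures are carried by $\mathfrak B_\infty$, whose topology is that of $L^1$. ∎

## 8. Open problems

Theorem 3.3 describes the equilibria for large $n$, but it does not give an exact equilibrium for any particular $n$. Is there an exact discrete analogue of the free boundary problem? Our convergence proof uses compactness, so it also leaves open how quickly the finite equilibria approach $\pi$.

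We have treated only equal forces, and the construction relies on both players using the same strategy. For nearly equal forces, one might expect two coupled families of curves in place of $S(\cdot,t)$. We do not know whether the resulting system can still be made linear.
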